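# The Memory Cost of Sublinear Regret in Safe Lifelong Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared latent basis lets a lifelong learner store $T$ policies of dimension $d$ in $k(d+T)$ numbers instead of $dT$. We ask whether a learner of this size can remain safe and attain vanishing regret in polynomially many rounds. We show that it cannot, and we determine the whole trade-off. Up to logarithmic factors in $M$, the optimal regret over $R$ rounds of an agent with $M<dT$ bits of memory is of order
$$\sqrt{TR}+R\min\Big\{1,\sqrt{k(d+T)/M}\Big\}.$$
The linear term disappears only when the agent can store every policy separately. A deterministic, efficient and always safe algorithm attains this rate against any adversary. The lower bound holds for every randomized agent, even when the rounds are i.i.d. We also show that safety constraints alone can raise the required memory from about $k(d+T)$ to about $dT$.

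## 1 Introduction

An agent that meets many control tasks during its lifetime cannot always afford a separate policy for each. A common remedy writes the parameters of task $t$ as $Ls_t$, where the basis $L\in\mathbb R^{d\times k}$ is shared and only $s_t\in\mathbb R^k$ belongs to the task (Ruvolo & Eaton, 2013; Bou Ammar et al., 2014).

Bou Ammar, Tutunov and Eaton (2015) sought three properties at once: this compact representation, safety in every round, and sublinear regret against an adversary. Their $O(\sqrt R)$ analysis treats the losses after linearization in $(L,S)$. The losses are not jointly convex in these variables, so that analysis does not control regret in the original losses.

Safety and regret alone are easy. Running projected gradient descent separately on each task gives regret $O(\sqrt{TR})$ (Zinkevich, 2003), and this cannot be improved even for $k=1$. In the worst case, therefore, what a shared basis can save is memory.

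Existing results do not say how much it saves. The memory–regret trade-off is known for unstructured experts (Srinivas et al., 2022; Peng & Rubinstein, 2023), and the latter paper raises structured classes as an open direction. Chen et al. (2022) show that one-pass continual PAC learning needs memory linear in the number of tasks, but also that logarithmically many passes remove this need. For convex optimization, small memory is known to cause polynomial slowdowns (Marsden et al., 2022). Exponential slowdowns are known for problems such as parity learning (Raz, 2016).

For low-rank problems, particular compressed optimizers can fail to converge (He et al., 2024). Yet storage-optimal convex solvers exist in some access models (Yurtsever et al., 2017), and online PCA has nearly optimal regret in linear memory against oblivious sequences (arXiv:2612.21107).

In this paper, we determine the memory required for safe lifelong learning with convex losses, in all parameters and up to logarithmic factors. Reaching a small average regret $\epsilon$ takes
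$$\tilde\Theta\big(\min\{k(d+T)/\epsilon^2,\ dT\}\big)$$
bits. Any guarantee of the form $\mathrm{poly}(d,T)\,R^{1-c}$ therefore requires $\Omega(dT/\log(dT))$ bits. For example, if $d=T$ and $k=1$, an agent with $d^{1.9}$ bits needs $\exp(\Omega(d^{0.1}))$ rounds to bring its average regret below a constant times $d^{-1/2}$. With $\tilde O(d^2)$ bits, $O(d^2)$ rounds suffice.

## 2 Background

### 2.1 Policy Search

A policy is described by a vector $\alpha$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. As in Bou Ammar et al. (2015), the experience gathered in a round is summarized by a convex loss in $\alpha$, such as the negative log-likelihood of the observed actions. Our guarantees concern these losses. For a Gaussian policy with whitened features, this loss is a squared distance $|\alpha-w|^2$, up to scale and an additive constant.

### 2.2 Online Learning & Regret Analysis

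In each of $R$ rounds, an online learner makes a decision and then observes a loss function. Its regret is its total loss minus that of the best fixed comparator.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Column $t$ of $X$ is $X_t$. The letters $c,C$ denote positive universal constants, and $\Lambda=\log_2(2dTR)$.

## 3 Safe Lifelong Policy Search with Bounded Memory

In round $j$, the environment announces a task $t_j\in[T]$ and a nonempty closed convex safe set $K_j\subseteq\mathbb B$. The agent must play some $\alpha_j\in K_j$. It then observes a convex 1-Lipschitz loss $l_j:\mathbb B\to\mathbb R$. Fixed linear constraints for each task are a special case.

The comparators form the set $\mathcal U_k$ of matrices $U\in\mathbb R^{d\times T}$ that have rank at most $k$, have columns in $\mathbb B$, and satisfy $U_{t_j}\in K_j$ for all $j$. These are the safe policy tables of the form $LS$. We assume $\mathcal U_k\neq\emptyset$ and define
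$$\mathfrak R=\sum_{j=1}^R l_j(\alpha_j)-\min_{U\in\mathcal U_k}\sum_{j=1}^R l_j(U_{t_j}).$$

### 3.1 Online Formulation

An *$M$-bit agent* carries a state $\sigma_j\in\{0,1\}^M$ from round $j$ to the next. Its action is any measurable function of $(j,\sigma_{j-1},t_j,K_j)$ with values in $K_j$. Its new state is any measurable function of these data and $l_j$. Both functions may also read an unlimited random seed.

Computation within a round is unrestricted, and the agent's policies need not have low rank. An environment is *i.i.d.* if the triples $(t_j,K_j,l_j)$ are independent and identically distributed.

## 4 Online Learning Method

The method keeps a compressed sum $G=LS$ of negative gradients, with one column per task. It takes a width $m\le\min(d,T)$ and sets
$$H=\lfloor\log_2R\rfloor+1,\qquad \lambda=\sqrt{R/(2T)},\qquad \eta=1/(dTRH).$$
The operation $\operatorname{round}(\cdot)$ rounds every entry toward zero to a multiple of $\eta$.

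### 4.1 Unconstrained Policy Solution

Let $\phi(v)=\sqrt{\lambda^2+|v|^2}$. The proposal for the current task is $x_j=\nabla\phi(G_{t_j})=G_{t_j}/\phi(G_{t_j})$. This is a form of follow-the-regularized-leader.

### 4.2 Constrained Policy Solution

The agent plays the Euclidean projection $\alpha_j$ of $x_j$ onto $K_j$. Let $\nabla_j$ be a subgradient of $l_j$ at $\alpha_j$ with $|\nabla_j|\le1$. Let $n_j$ be the unit vector along $x_j-\alpha_j$, or zero if $x_j=\alpha_j$. Following the constraint reduction of Cutkosky & Orabona (2018), the agent learns from
$$g_j=(\nabla_j+n_j)/2 .$$
It never has to remember an earlier safe set.

### 4.3 Consolidating the Basis

The basis is divided into levels $0,\dots,H-1$, each holding at most $m$ vectors. Higher levels change less often. The matrix $L$ is obtained by applying Gram–Schmidt to the stored vectors, highest level first, skipping dependent vectors.

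The schedule is the binary counter of Bentley & Saxe (1980), and discarding weak directions is familiar from matrix sketching (Liberty, 2013). Two further choices yield a regret bound. Tasks enter the covariance in proportion to their norms rather than their squared norms. Also, each compression acts on the whole of $G$, so no column ever becomes longer.

> **Algorithm 1: Safe Policy Search with Consolidation**
>
> Start with all levels empty and $G=0$. For $j=1,\dots,R$:
>
> 1. Compute $x_j$, play $\alpha_j$ and form $g_j$. Set $G^+=G-g_je_{t_j}^\top$.
> 2. Let $2^h$ be the largest power of two dividing $j$. Let $P$ be the orthogonal projection onto the span of the levels above $h$.
> 3. Set $F=(I-P)G^+$ and $\Sigma=\sum_{t:F_t\ne0}F_tF_t^\top/|F_t|$.
> 4. Empty levels $0,\dots,h$. Round the top $m$ orthonormal eigenvectors of $\Sigma$ and store them at level $h$.
> 5. Recompute $L$. Set $S=\operatorname{round}(L^\top G^+)$ and $G=LS$.

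Only the levels and $S$ are stored. They contain at most $mH(d+T)$ entries, each a multiple of $\eta$ in $[-R,R]$. The algorithm therefore uses $O(m(d+T)\Lambda^2)$ bits. A round requires one subgradient, one projection, one eigendecomposition and elementary matrix operations.

## 5 Theoretical Guarantees

Define the nonincreasing function
$$\rho(x)=\begin{cases}\min\{1,\sqrt{k(d+T)/x}\}, & 0<x<dT,\\ 0, & x\ge dT.\end{cases}$$

**Theorem 1 (Memory–Regret Trade-off).** *Let $1\le k\le\min(d,T)$, $R\ge T$ and $M\ge1$.*

*(a) There is a deterministic $M$-bit agent such that, on every sequence,*
$$\mathfrak R\le C\Big(\sqrt{TR}+R\,\rho\big(M/(C\Lambda^4)\big)\Big).$$

*(b) For every $M$-bit agent there is an i.i.d. environment with $K_j=\mathbb B$ in which*
$$\mathbb E\,\mathfrak R\ge c\Big(\sqrt{TR}+R\,\rho(C\Lambda M)\Big).$$

**Proof Roadmap.** For (a), we show that what consolidation discards is worth little to any rank-$k$ comparator (Sect. 5.1). For (b), we build an environment with two ways to succeed (Sect. 5.2). One is to play long vectors in a hidden $k$-dimensional subspace. The other is to play short vectors accurately aligned with each task's target. A small agent can neither find the first solution nor store the second (Sect. 5.3). Lemmas 1–5 are proved in Appendix A.

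### 5.1 Bounding the Cost of Projection and Consolidation

**Lemma 1.** *We have $|g_j|\le1$. For every $u\in K_j$, $\;l_j(\alpha_j)-l_j(u)\le2\langle g_j,x_j-u\rangle$.*

Let $\Delta_j=G^+-G$, evaluated at the end of round $j$. Put $\epsilon_m=\sqrt{k/m}$ if $m<\min(d,T)$, and $\epsilon_m=0$ otherwise.

**Lemma 2.** *If $U$ has rank at most $k$ and columns in $\mathbb B$, then $\sum_j\langle\Delta_j,U\rangle\le RH\epsilon_m+2$.*

### 5.2 Constructing the Hard Environments

Fix an integer $N$ with $k\le N\le d$, and set
$$\gamma=\sqrt{\frac kN},\qquad \delta=\frac1{400N^2},\qquad Q=M\Big(\frac{600NR}{\delta}\Big)^2,\qquad r^2=\frac{4k+8\ln(9Q)}N .$$

**Lemma 3.** *There are $k$-dimensional subspaces $E_1,\dots,E_Q$ of $\mathbb R^N$, with orthogonal projections $P_1,\dots,P_Q$, such that every $v$ with $|v|\le1$ satisfies $|P_zv|>r$ for fewer than $N$ indices $z$.*

Fix these subspaces. Before the game, draw three objects independently:

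- a uniformly random $J\in\mathbb R^{d\times N}$ with orthonormal columns;
- a matrix $A\in\mathbb R^{N\times T}$ whose columns are independent uniform unit vectors;
- a uniform index $z^*\in[Q]$.

The target of task $t$ is $w_t=JA_t$. In each round, draw $t_j$ uniformly, and independently draw a set $Y_j\subseteq[Q]$ that contains each index independently with probability $\delta$. Put
$$Z_j=Y_j\cup\{z^*\},\qquad D_j=\operatorname{conv}\Big(\{0\}\cup\bigcup_{z\in Z_j}(JE_z\cap\mathbb B)\Big).$$
Thus $D_j$ contains one permanent disc among many fresh decoys. Hiding a spike in a convex body is an idea from oracle lower bounds (Brieden et al., 2001).

**Environment I** has $K_j=\mathbb B$ and
$$l_j(\alpha)=\tfrac12\max\Big\{0,\ \tfrac{\gamma}{20}+\operatorname{dist}(\alpha,D_j)-\langle w_{t_j},\alpha\rangle\Big\}.$$

**Environment II** has $K_j=D_j$ and $l_j(\alpha)=-\langle w_{t_j},\alpha\rangle$.

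All these losses are convex and 1-Lipschitz. Both environments are i.i.d. given $(J,A,z^*)$.

The planted table has columns $U^*_t=JP_{z^*}A_t/|P_{z^*}A_t|$. It has rank at most $k$, and its columns lie in every $D_j$. Moreover, $\langle w_t,U^*_t\rangle=|P_{z^*}A_t|$.

For $\beta<1$, the projection of a uniform unit vector onto a fixed $k$-dimensional subspace of $\mathbb R^N$ has squared length at most $\beta k/N$ with probability at most $(\beta e^{1-\beta})^{k/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). Taking $\beta=1/400$ gives
$$\Pr\big[\langle w_t,U^*_t\rangle<\gamma/20\big]\le10^{-k}.\tag{1}$$

### 5.3 Bounding What the Agent Can Learn

Fix the agent's seed. The first lemma below is a hide-and-seek argument in the style of Shamir (2014).

Let $\mathcal F_i=(J,A,t_1,\dots,t_R,\sigma_1,\dots,\sigma_i)$. In the *null experiment*, the agent is run with $Y_j$ in place of $Z_j$ in every round. In that experiment $z^*$ is independent of $\mathcal F_R$.

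**Lemma 4.** *The laws of $(z^*,\mathcal F_R)$ in the real and null experiments are within total variation distance $(R/\delta)\sqrt{M/Q}$.*

**Lemma 5.** *Let $X^\sigma$, for $\sigma\in\{0,1\}^M$, be fixed $d\times T$ matrices with columns in $\mathbb B$. Put $V=\frac1T\max_\sigma\langle JA,X^\sigma\rangle$.*

*(i) For every fixed $J$, $\;\mathbb E_AV\le3\sqrt{M/(NT)}$.*

*(ii) If $N\le T$, then $\mathbb EV\le8\sqrt{M/(Nd)}$.*

Define the agent's payoff by $\psi_j=\langle w_{t_j},\alpha_j\rangle-\operatorname{dist}(\alpha_j,D_j)$. It lies in $[-2,1]$.

**Lemma 6.** *In Environment I, assume $N\le\min(d,T)$ and put $b=\max(d,T)$. In Environment II, put $b=T$. If $M\le dT$ and $Nb\ge C\Lambda M$ for a sufficiently large $C$, then $\mathbb E\psi_j\le\gamma/40$ for every $j$.*

*Proof.* The payoff is a function of $(z^*,\mathcal F_{j-1})$ and the independent set $Y_j$. By Lemma 4, giving $(z^*,\mathcal F_{j-1})$ its null law changes $\mathbb E\psi_j$ by at most $3(R/\delta)\sqrt{M/Q}=1/(200N)$. We make this change.

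Now $Z_j$, $t_j$ and $(J,A,\sigma_{j-1})$ are mutually independent. Any given index lies in $Z_j$ with probability at most $\delta+1/Q\le2\delta$. The maximum of $\langle v,\cdot\rangle$ on the disc $JE_z\cap\mathbb B$ is $|P_zJ^\top v|$. Hence Lemma 3 gives, for every fixed $J$ and unit vector $v$,
$$\Pr\Big[\max_{y\in D_j}\langle v,y\rangle>r\Big]\le2N\delta=\frac1{200N}.\tag{2}$$

*Environment I.* Here $\alpha_j$ depends only on $(\sigma_{j-1},t_j)$. Let $\bar\alpha_j$ be its projection onto $r\mathbb B$. We always have $\psi_j\le\langle w_{t_j},\bar\alpha_j\rangle+1$.

If $|\alpha_j|>r$, apply (2) to $v=\alpha_j/|\alpha_j|$. Outside the exceptional event,
$$\operatorname{dist}(\alpha_j,D_j)\ge|\alpha_j|-r=|\alpha_j-\bar\alpha_j|,$$
so $\psi_j\le\langle w_{t_j},\bar\alpha_j\rangle$. This last inequality also holds when $|\alpha_j|\le r$.

For each state, the values of $\bar\alpha_j/r$ over all tasks form a fixed matrix with columns in $\mathbb B$. Averaging over $t_j$ and applying Lemma 5 gives
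$$\mathbb E\psi_j\le8r\sqrt{M/(Nb)}+1/(200N).\tag{3}$$

*Environment II.* Here $\alpha_j\in D_j$ depends only on $(J,\sigma_{j-1},t_j,Z_j)$. Put $\hat w_t=\mathbb E[w_t\mid J,\sigma_{j-1}]$. By independence and (2),
$$\mathbb E\psi_j=\mathbb E\langle\hat w_{t_j},\alpha_j\rangle\le r\,\mathbb E|\hat w_{t_j}|+1/(200N).$$
Let $X$ have columns $\hat w_t/|\hat w_t|$, with $0/0=0$. Then $\mathbb E|\hat w_{t_j}|=\frac1T\mathbb E\langle JA,X\rangle$. Given $J$, the matrix $X$ takes at most $2^M$ values. Lemma 5(i) therefore gives (3) again.

Since $M\le dT$ and $N\le d$, we have $\ln(9Q)=O(\Lambda)$, and so $r=O(\gamma\sqrt\Lambda)$. For large $C$, the first term of (3) is at most $\gamma/80$. The two error terms total $1/(100N)\le\gamma/100$. ∎

### 5.4 Completing the Proof of the Trade-off

**Upper bound.** Let $\Phi(G)=\sum_t\phi(G_t)$. The Hessian of $\phi$ is at most $I/\lambda$, and step 5 lengthens no column. So round $j$ increases $\Phi$ by at most $-\langle g_j,x_j\rangle+1/(2\lambda)$. Writing $G^{\rm end}$ for the final matrix,
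$$\sum_j\langle g_j,x_j\rangle\le T\lambda+\frac R{2\lambda}-\Phi(G^{\rm end}).$$
Also $-\sum_jg_je_{t_j}^\top=G^{\rm end}+\sum_j\Delta_j$. For $U\in\mathcal U_k$, Lemma 2 then gives
$$-\sum_j\langle g_j,U_{t_j}\rangle\le\Phi(G^{\rm end})+RH\epsilon_m+2 .$$
Adding the two bounds and applying Lemma 1,
$$\mathfrak R\le2\sqrt{2TR}+2RH\epsilon_m+4.\tag{4}$$

Put $M'=M/(C\Lambda^4)$. If $\rho(M')=1$, play the shortest vector of $K_j$, which has regret at most $2R$. Otherwise $M'\ge\min\{k(d+T),dT\}\ge(d+T)/2$, and we take
$$m=\min\big\{d,\ T,\ \lceil2\Lambda^2M'/(d+T)\rceil\big\}.$$
Algorithm 1 then uses $O(\Lambda^4M')$ bits, which is at most $M$ for large $C$. If $M'\ge dT$, then $m=\min(d,T)$ and $\epsilon_m=0$. If not, $H\le\Lambda$ gives $H\epsilon_m\le\rho(M')$. Thus (4) proves (a).

**Lower bound.** First draw tasks uniformly and let $l_j(\alpha)=\xi_j\langle e_1,\alpha\rangle$, with independent random signs $\xi_j$. Every agent has expected loss zero. Let $B_t=\sum_{j:t_j=t}\xi_j$. Then $\mathbb EB_t^2=R/T\ge1$ and $\mathbb EB_t^4\le4(R/T)^2$, so Hölder's inequality gives $\mathbb E|B_t|\ge\frac12\sqrt{R/T}$. Comparing with the rank-one table $U_t=-\operatorname{sign}(B_t)e_1$ gives $\mathbb E\mathfrak R\ge\frac12\sqrt{TR}$.

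Now suppose $M''=C\Lambda M<dT$. Use Environment I with $b=\max(d,T)$ and
$$N=\max\{k,\lceil M''/b\rceil\}\le\min(d,T).$$
Then $\gamma\ge\rho(M'')/2$. By Lemma 6, the agent's expected loss per round is at least $\frac12(\gamma/20-\gamma/40)=\gamma/80$. By (1), that of $U^*$ is at most $\gamma/400$. Hence $\mathbb E\mathfrak R\ge R\gamma/100$.

This holds for every seed. After averaging over seeds, some fixed $(J,A,z^*)$ attains the same bound, and it defines an i.i.d. environment. Taking the worse of the two environments for the agent proves (b). ∎

**Remark 1 (The shared basis may be exact).** Suppose $10^k\ge400T^2$. By (1), $U^*$ has zero loss on every task, except with probability $1/(400T)$. Losses in Environment I lie in $[0,2]$, so this exception contributes at most $\gamma/200$ per round to the agent's loss. The bound $cR\,\rho(C\Lambda M)$ therefore holds even when a rank-$k$ table minimizes every loss.

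**Remark 2 (Gradient feedback).** The decoys make the losses long to describe. They are unnecessary if the agent sees only a value and a subgradient at $\alpha_j$. In Environment I, replace $D_j$ by the fixed set $\operatorname{conv}(r\mathbb B\cup(JE_{z^*}\cap\mathbb B))$, and compute the feedback from the nearest point of this set.

Compare with a run that uses $r\mathbb B$, whose plays are independent of $z^*$. The two nearest points agree unless $|P_{z^*}J^\top\alpha_j|>r|\alpha_j|$. By Lemma 3, the runs coincide except with probability $RN/Q\le1/(300N)$. In the second run $\psi_j\le\langle w_{t_j},\bar\alpha_j\rangle$, so Lemma 6 follows from Lemma 5 as before. One fixed, noiseless loss per task thus forces regret $cR\,\rho(C\Lambda M)$.

## 6 Application to Gaussian Policies

For the simplest quadratic losses of Sect. 2.1, a compact basis does suffice until safety constraints are imposed.

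**Theorem 2 (Memory Cost of Safety).** *Let $k\le\min(d,T)$. Suppose tasks are drawn uniformly and independently, and task $t$ has the fixed loss $\frac14|\alpha-w_t|^2$, where $|w_t|=1$.*

*(a) If $K_j=\mathbb B$, an agent with $O(k(d+T)\Lambda)$ bits has $\mathbb E\mathfrak R=O(k\Lambda^2\sqrt{dTR})$.*

*(b) If $C\Lambda M<dT$, then for every $M$-bit agent there are targets $w_t$ and i.i.d. safe sets, all containing the origin, such that*
$$\mathbb E\mathfrak R\ge cR\min\{1,kT/(\Lambda M)\}.$$
*For the linear losses $-\langle w_t,\alpha\rangle$, the bound becomes $cR\min\{1,\sqrt{kT/(\Lambda M)}\}$.*

*Proof.* Part (a) is the standard noisy power method (cf. Hardt & Price, 2014). Appendix B checks it in our memory model.

For (b), use Environment II with $N=\max\{k,\lceil C\Lambda M/T\rceil\}\le d$. Then $\gamma^2\ge\min\{1,kT/(2C\Lambda M)\}$. By (1), $U^*$ has expected payoff at least $0.9\gamma/20$. By Lemma 6, the agent's is at most $\gamma/40$. The gap is at least $\gamma/50$ per round, which gives the linear case.

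For quadratic losses, use the safe sets $\beta D_j$, with $\beta=\gamma/50$, and the comparator $\beta U^*$. Dividing the agent's actions by $\beta$ gives an $M$-bit agent for Environment II. Since
$$\tfrac14|\beta y-w_t|^2=\tfrac14-\tfrac\beta2\langle w_t,y\rangle+\tfrac{\beta^2}4|y|^2,$$
the expected regret per round is at least $\frac\beta2\cdot\frac\gamma{50}-\frac{\beta^2}4=\gamma^2/10^4$. In both cases, fix $(J,A,z^*)$ by averaging. ∎

## 7 Conclusion

We determined the memory–regret trade-off for safe lifelong learning with a shared basis, up to logarithmic factors. A basis of $\tilde O(k/\epsilon^2)$ vectors, consolidated on several time scales, is essentially the best use of memory until separate policies become affordable.

Theorem 1(b) uses general convex losses, and Theorem 2(b) uses safe sets that vary between visits to a task. We have not settled the case of oblivious linear or quadratic losses with one fixed safe set per task.

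## A Proofs of Theoretical Guarantees

**Proof of Lemma 1.** The norm bound is immediate. Expand
$$2\langle g_j,x_j-u\rangle=\langle\nabla_j,\alpha_j-u\rangle+\langle\nabla_j+n_j,x_j-\alpha_j\rangle+\langle n_j,\alpha_j-u\rangle .$$
The first term is at least $l_j(\alpha_j)-l_j(u)$ by convexity. The second is nonnegative because $\langle n_j,x_j-\alpha_j\rangle=|x_j-\alpha_j|$ and $|\nabla_j|\le1$. The third is nonnegative because $\alpha_j$ is the projection of $x_j$ onto $K_j$. ∎

**Proof of Lemma 2.** Fix a round $j$, with its $h$, $P$, $F$ and $\Sigma$.

*Claim 1:* $\operatorname{tr}\Sigma=\sum_t|F_t|\le2^h$.

Let $j_0=j-2^h$, which is zero or a positive multiple of $2^{h+1}$. After round $j_0$, levels $0,\dots,h$ are empty. The levels above $h$ do not change in rounds $j_0+1,\dots,j$. Hence $(I-P)G=0$ after round $j_0$. Throughout the following rounds up to $j$, an initial segment of the columns of $L$ spans the range of $P$.

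In an orthonormal basis extending $L$, step 5 can only shrink the absolute value of each coordinate. So it cannot increase $\sum_t|(I-P)G_t|$. Each of the $2^h$ executions of step 1 increases this sum by at most one. This proves the claim.

*Claim 2:* $\langle\Delta_j,U\rangle\le2^h(\epsilon_m+d\eta)+T\sqrt d\,\eta$.

Let $P'=LL^\top$ after step 5. Its range contains that of $P$. Thus $\Delta_j$ equals $(I-P')F$ plus a rounding error of norm at most $\sqrt d\,\eta$ per column.

Let $\Pi$ project onto the column space of $U$, and put $\Sigma'=(I-P')\Sigma(I-P')$. By Cauchy–Schwarz,
$$\langle(I-P')F,U\rangle\le\sum_t|\Pi(I-P')F_t|\le\sqrt{\operatorname{tr}\Sigma}\,\sqrt{\operatorname{tr}(\Pi\Sigma')}\le\sqrt{k\,\|\Sigma'\|\operatorname{tr}\Sigma}.$$

Each of the top $m$ eigenvectors of $\Sigma$ is within $\sqrt d\,\eta$ of the range of $P'$. Together they contribute at most $d\eta^2\operatorname{tr}\Sigma$ to $\|\Sigma'\|$. The remaining part of $\Sigma$ has norm at most $\operatorname{tr}\Sigma/m$. It vanishes if $m=\min(d,T)$, since the rank of $\Sigma$ is at most this number. So the last display is at most
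$$\operatorname{tr}\Sigma\,\sqrt{\epsilon_m^2+kd\eta^2}\le2^h(\epsilon_m+d\eta),$$
which proves the claim.

Each value of $h$ occurs in at most $R/2^h$ rounds. Summing Claim 2 gives $RH(\epsilon_m+d\eta)+RT\sqrt d\,\eta\le RH\epsilon_m+2$. ∎

**Proof of Lemma 3.** Draw the subspaces independently and uniformly. Let $g$ be standard Gaussian in $\mathbb R^N$, let $\theta=g/|g|$, and let $\Pi$ be a fixed projection of rank $k$. For a unit vector $v$, the variable $N|P_zv|^2$ has the law of $N|\Pi\theta|^2=\mathbb E[\,|\Pi g|^2\mid\theta\,]$. By Jensen's inequality,
$$\mathbb E\exp(N|P_zv|^2/4)\le\mathbb E\exp(|\Pi g|^2/4)=2^{k/2}.$$

Take a $1/4$-net of the sphere with at most $9^N$ points, and put $\tau=Nr^2/2=2k+4\ln(9Q)$. The probability that $\sum_{z\in\mathcal I}|P_zv|^2\ge\tau$ for some net point $v$ and some $N$-element set $\mathcal I$ is at most
$$\big(9Q\,2^{k/2}e^{-\tau/4}\big)^N=(2/e)^{kN/2}<1 .$$
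Fix subspaces for which this does not happen. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Hence $\|\sum_{z\in\mathcal I}P_z\|\le Nr^2$ for every such $\mathcal I$. So no $v$ with $|v|\le1$ has $|P_zv|>r$ for $N$ indices. ∎

**Proof of Lemma 4.** Write $\mathbb P_0$ for the null law and $\mathbb P_z$ for the real law given $z^*=z$. Put $p_{i,z}=\mathbb P_0(z\in Y_i\mid\mathcal F_i)$.

The set $Y_i\cup\{z\}$ has the law of $Y_i$ conditioned on containing $z$. By Bayes' rule, applied in each round, the density of $\mathcal F_R$ under $\mathbb P_z$ relative to $\mathbb P_0$ is $\prod_i(p_{i,z}/\delta)$. For nonnegative numbers $y_i$, we have $(1-\prod_iy_i)_+\le\sum_i|1-y_i|$. The total variation distance $\mathrm{TV}_z$ between these two laws of $\mathcal F_R$ therefore satisfies
$$\mathrm{TV}_z\le\frac1\delta\sum_{i=1}^R\mathbb E_0|p_{i,z}-\delta|.$$

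Under $\mathbb P_0$, the indicators $\mathbf 1[z\in Y_i]$ are independent given $\mathcal F_{i-1}$. Pinsker's inequality and the chain rule for mutual information give
$$2\sum_z\mathbb E_0(p_{i,z}-\delta)^2\le\sum_zI\big(\mathbf 1[z\in Y_i];\sigma_i\mid\mathcal F_{i-1}\big)\le I(Y_i;\sigma_i\mid\mathcal F_{i-1})\le M\ln2 .$$
The distance in the lemma equals $\frac1Q\sum_z\mathrm{TV}_z$. By Cauchy–Schwarz, it is at most $(R/\delta)\sqrt{M/Q}$. ∎

**Proof of Lemma 5.** Let $\Gamma$ be a standard Gaussian $p\times q$ matrix with $q\le p$. In its polar decomposition $\Gamma=OW$, the factor $O$ is uniform and independent of $W$, and $\mathbb EW=\kappa I$ by symmetry. We have
$$\mathbb E\operatorname{tr}W^2=pq,\qquad \mathbb E\operatorname{tr}W^4=pq(p+q+1)\le3p^2q.$$
Hölder's inequality gives $(pq)^3\le(q\kappa)^2\cdot3p^2q$, so $\kappa\ge\sqrt{p/3}$.

Since $O=\mathbb E[\Gamma\mid O]/\kappa$, Jensen's inequality shows that every convex, positively homogeneous $f$ satisfies
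$$\mathbb Ef(J)\le\sqrt{3/d}\;\mathbb Ef(\Gamma_{d\times N}),\qquad \mathbb Ef(A)\le\sqrt{3/N}\;\mathbb Ef(\Gamma_{N\times T}).\tag{5}$$
The second bound uses the case $q=1$ in each column. We also use the standard Gaussian bounds
$$\mathbb E\max_\sigma\langle\Gamma,Y^\sigma\rangle\le\sqrt{2M\ln2}\,\max_\sigma\|Y^\sigma\|_F,\qquad \mathbb E\|\Gamma_{N\times T}\|\le\sqrt N+\sqrt T.$$

For (i), write $\langle JA,X^\sigma\rangle=\langle A,J^\top X^\sigma\rangle$, where $\|J^\top X^\sigma\|_F\le\sqrt T$. Then (5) gives $\mathbb E_AV\le\sqrt{6M\ln2/(NT)}$.

For (ii), write $\langle JA,X^\sigma\rangle=\langle J,X^\sigma A^\top\rangle$, where $\|X^\sigma A^\top\|_F\le\sqrt T\|A\|$. By (5) and $N\le T$, we have $\mathbb E\|A\|\le2\sqrt{3T/N}$. Conditioning on $A$ and applying (5) to $J$ gives $\mathbb EV\le\sqrt{72M\ln2/(Nd)}$. ∎

## B The Unconstrained Quadratic Case

We prove Theorem 2(a). Losses lie in $[0,1]$, so we may assume $\varepsilon=\sqrt{dT/R}\le1$. Let $\Omega=\frac1T\sum_tw_tw_t^\top$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

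A *sweep* lasts until every task has appeared. It can be tracked with $T$ bits and has expected length at most $T\Lambda$. Each loss reveals its target, so one sweep computes $\Omega v$ for a stored $v$. With $O(\Lambda)$ bits per coordinate, all norms and normalized iterates below have error at most $\varepsilon/(4\sqrt d)$.

The agent finds orthonormal vectors $v_1,\dots,v_k$ in turn. Let $B$ be the compression of $I+\Omega$ to the orthogonal complement of $v_1,\dots,v_{i-1}$. Its eigenvalues lie in $[1,2]$, and the largest is some $\mu\ge1+\mu_i$. Vectors are stored in an orthonormal basis of this complement determined by $v_1,\dots,v_{i-1}$, and are normalized when read.

From each basis vector, run $O(\Lambda/\varepsilon)$ steps of $v\leftarrow Bv/|Bv|$. Let $v_i$ be the successor of the iterate with the largest computed $|Bv|$.

One starting vector has overlap at least $1/\sqrt d$ with a top eigenvector. While $|Bv|\le\mu-\varepsilon$, this overlap grows by a factor of at least $1+\varepsilon/4$ per step, rounding included. So some iterate has $|Bv|>\mu-\varepsilon$, and the selected one has $|Bv|\ge\mu-2\varepsilon$. Its exact successor has Rayleigh quotient $v^\top B^3v/v^\top B^2v\ge|Bv|$. After rounding, $v_i^\top\Omega v_i\ge\mu_i-3\varepsilon$.

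A final sweep stores the coefficients $\langle v_i,w_t\rangle$, rounded toward zero. The agent then plays the corresponding combinations. Its expected loss per round is at most $\frac14(1-\sum_{i\le k}\mu_i)+k\varepsilon$.

Let $\hat\Omega=\frac1R\sum_jw_{t_j}w_{t_j}^\top$, so that $\mathbb E\|\hat\Omega-\Omega\|_F\le R^{-1/2}$. Every rank-$k$ table has total loss at least
$$\tfrac R4\Big(1-\sum_{i\le k}\mu_i-\sqrt k\,\|\hat\Omega-\Omega\|_F\Big).$$
The sweeps take $O(kdT\Lambda^2/\varepsilon)$ rounds in expectation. The expected regret is therefore
$$O\big(kdT\Lambda^2/\varepsilon+k\varepsilon R+\sqrt{kR}\big)=O\big(k\Lambda^2\sqrt{dTR}\big).\qquad∎$$
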